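# A Square-Root Law for Long-Term Privacy in Analog Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how much unaligned over-the-air aggregation can gain over aligned aggregation when a curious base station (BS) combines all training rounds. We consider $N$ devices with quadratic losses and independent Gaussian minimizers, i.i.d. Rayleigh fading, and per-round power limits. The devices use scalar weights known to the BS and data-independent jamming, without feedback or shared secrets. The leakage $\ell$ is the reduction in the BS's mean square error (MSE) on the local data beyond what the optimal model reveals, in units of one device's data. The gain is the factor by which the optimality gap improves on aligned aggregation as the number of rounds tends to infinity. We show that the channel-weighted aggregation of Yan et al. has gain about $\pi N/4$ but eventually discloses all local data. If jamming is uncorrelated across rounds, no scheduling or power control has gain above $1+\ell$. We then construct a decoy jamming scheme with gain $(1+o(1))\sqrt{3\pi N\ell/2}$ for $1/N\ll\ell\ll N$. A matching converse shows that this is optimal in the model, including the constant, even with non-Gaussian jamming and noncausal channel knowledge.

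**Index Terms**—Federated learning, over-the-air computation, multi-round privacy, mean square error security, jamming, converse bounds.

## I. Introduction

In over-the-air federated learning (OTA-FL), devices transmit simultaneously and the base station (BS) receives a weighted sum of their gradients. Private designs commonly align the weights by channel inversion [2], [3], so the weakest channel determines the signal-to-noise ratio (SNR). Truncation [4] and threshold power control [5] relieve this bottleneck by allowing unequal weights.

Yan et al. [1] abandon alignment altogether. Under their channel-weighted post-processing (CWPP), uploaders transmit at full power, and other devices send fresh Gaussian noise when protection is needed. They measure privacy by differential privacy and security by the mean square error (MSE) criterion of Frey et al. [6], one round at a time.

Their convergence bound, however, concerns many rounds, and weights that change between rounds give the BS new linear equations in the local data. For digital secure aggregation, this attack was studied by Lam et al. [7] and So et al. [8], and related reconstruction questions appear in [9]. The defense in [8], which is the closest earlier work, partitions users into batches that always participate together. Noise correlated across devices has also been used against eavesdroppers [10], [11], but it requires common randomness and is designed to cancel at the BS.

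This raises the question of how much of the SNR advantage of CWPP survives a long-term privacy requirement, and how much jammers can help. To our knowledge, no earlier work determines this tradeoff.

### A. Contributions

We answer the question for the quadratic Gaussian task and the analog schemes defined in Section II.

- We show that CWPP, with any stationary schedule that uses every device, eventually reveals all local data.
- We prove that jamming uncorrelated across rounds permits a gain of at most $1+\ell$ at leakage $\ell$. The analog version of batch partitioning is within a factor $4/\pi$ of this bound.
- We construct *decoy jamming*, in which devices use their spare power to reproduce the current misalignment on private fake data. For $1/N\ll\ell\ll N$, its gain is $(1+o(1))\sqrt{3\pi N\ell/2}$. At constant positive leakage, this improves on batch partitioning by a factor of order $\sqrt N$.
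- We prove a converse with the same constant for every scheme in the model. We also show that the optimal gain is $\Theta(1+\sqrt{N\ell})$ for all $0\le\ell\le N-1$.

Several ingredients are borrowed. Reusing noise to defeat averaging appears in RAPPOR [12], and temporally correlated noise is used for private learning in [13]. Our clipped weights have the threshold form of [5]. The converses use a conditioning idea for random linear programs [14] and Šidák's inequality [15].

### B. Organization

Section II defines the model. Section III analyzes CWPP and presents the construction. Section IV gives the converses, Section V compares the schemes, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model and Preliminaries

We write $\mathbf 1$ for the all-ones vector and $\mathbb B$ for the Euclidean unit ball in $\mathbb R^N$. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. The relation $|w|\le p$ is entrywise. The symbols $o_P$ and $O_P$ denote orders in probability.

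### A. Federated Learning

There are $N\ge2$ devices. Device $n$ has loss $L_n(m)=\frac12\|m-\theta_n\|^2$, where the $\theta_n\sim\mathcal N(0,I_d)$ are independent. The average loss is minimized at $m^*=\frac1N\sum_n\theta_n$.

The gradient at the current model $m^t$ is $m^t-\theta_n$. Since the BS knows $m^t$, we take $\theta_n$ to be the uploaded vector. Fixed local updates are also the setting of the privacy criterion in [8].

### B. Transmission Schemes

The channel amplitudes $p_n^t$ are i.i.d. over devices and rounds, with $\Pr(p_n^t>x)=e^{-x^2}$. After normalization, the BS receives

$$
y^t=\sum_{n=1}^N\left(w_n^t\theta_n+z_n^t\right)+r^t,\qquad t=1,\dots,T. \tag{1}
$$

The receiver noises $r^t\sim\mathcal N(0,\gamma^{-1}I_d)$ are independent of each other and of everything else. For transmit power $P$ and noise variance $\sigma_B$, we have $\gamma=P/(d\sigma_B)$.

Let $\Omega$ consist of all channel amplitudes up to round $T$ and any public randomness. It is independent of the data and known to all parties.

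**Definition 1.** A *scheme* specifies, for each $T$, real weights $w_n^t$ and jamming vectors $z_n^t\in\mathbb R^d$ with the following properties.

1. The weights are functions of $\Omega$.
2. Given $\Omega$, the sequences $(z_n^t)_{t\le T}$ have zero mean, are independent across devices, and are independent of the data.
3. Every device meets the power limit
$$
(w_n^t)^2+\tfrac1d\,\mathbb E\left[\|z_n^t\|^2\mid\Omega\right]\le(p_n^t)^2 . \tag{2}
$$

The scheme has *uncorrelated jamming* if $\mathbb E[\langle z_n^s,z_n^t\rangle\mid\Omega]=0$ for all $n$ and $s\ne t$.

A device may upload and jam at once, and its noise need not be Gaussian. Aligned aggregation uses $w_n^t=\min_jp_j^t$. With the squared gradient norm normalized to $d$, the design of [1] uses $w_n^t=p_n^t$ for uploaders, zero weights for the other devices, and uncorrelated jamming.

### C. Leakage and Gain

As in secure aggregation, the BS is entitled to $m^*$. Given only $m^*$, its total MSE on the local data is $(N-1)d$.

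**Definition 2.** With $\hat\theta_n=\mathbb E[\theta_n\mid y^1,\dots,y^T,m^*,\Omega]$, the *leakage* is

$$
\mathcal L_T=N-1-\frac1d\sum_n\mathbb E\left[\|\theta_n-\hat\theta_n\|^2\mid\Omega\right].
$$

A scheme has budget $\ell$ if $\mathcal L_T\le\ell$ almost surely for every $T$.

**Definition 3.** Let $\mathcal E_T$ be the least value of $\frac1d\mathbb E\|\hat m-m^*\|^2$ over estimators based on $y^1,\dots,y^T$ and $\Omega$. The *gain* of the scheme is

$$
\mathcal G=\limsup_{T\to\infty}\frac1{\gamma NT\,\mathcal E_T}.
$$

The expected optimality gap is $d\mathcal E_T/2$, so $\mathcal G$ determines the constant in the $O(1/T)$ rate. Let $\mathcal G^*(N,\ell)$ be the supremum of $\mathcal G$ over schemes with budget $\ell$. Let $\mathcal G_0^*(N,\ell)$ be the supremum over those with uncorrelated jamming. All our bounds on these two quantities are uniform in $\gamma$.

Let $W$ be the $T\times N$ weight matrix and $M_t=\sum_nw_n^t$. Define

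$$
(C_n)_{st}=\tfrac1d\,\mathbb E[\langle z_n^s,z_n^t\rangle\mid\Omega],\qquad
\Sigma=\gamma^{-1}I+\sum_nC_n,\qquad
A=\Pi W^{\mathsf T}\Sigma^{-1}W\Pi .
$$

**Lemma 1.** *For every scheme, the following statements hold.*

*(a) $\mathcal L_T\ge\operatorname{tr}\big(A(I+A)^{-1}\big)$.*

*(b) $\mathcal E_T\ge\big(N+\gamma\sum_t\mathbb EM_t^2\big)^{-1}$.*

*(c) Suppose that $y^t=M_tm^*+\sum_i\phi_i^t\nu_i+r^t$ for finitely many random vectors $\nu_i$ that do not depend on $t$. Suppose also that $(M_t,\phi^t)$ is a fixed function of $p^t$ with all moments finite, and that $\mathbb E[M\phi]=0$. Then $\mathcal G=\mathbb EM^2/N$.*

*Proof:* See Appendix A. ∎

Since $\mathbb E\min_np_n^2=1/N$, aligned aggregation has gain $1$. Its leakage is zero. Our sharp results concern sequences $(N,\ell)$ such that

$$
g:=\sqrt{N\ell}\to\infty,\qquad \ell/N\to0. \tag{3}
$$

The limit in $T$ is always taken first. We write $\beta^*=\sqrt{3\pi/2}$.

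## III. Decoy Jamming Framework

### A. Long-Term Leakage of CWPP

**Proposition 1.** *With all devices uploading, CWPP weights have gain $1+\frac\pi4(N-1)$. Suppose that the uploader set is a fixed function of the current channels and of i.i.d. public randomness, and that every device uploads with positive probability. With CWPP weights and uncorrelated jamming, $\mathcal L_T\to N-1$ almost surely.*

*Proof:* For the gain, apply Lemma 1(c) with $\phi=\Pi p$. Symmetry gives $\mathbb E[M\phi]=0$, and $\mathbb Ep_n=\sqrt\pi/2$.

For the leakage, fix $x\ne0$ and an index $n$ with $x_n\ne0$. For every fixed set $\mathcal K\ni n$, the sum $\sum_{j\in\mathcal K}x_jp_j$ is almost surely nonzero. Hence $\Pr(\langle x,w\rangle\ne0)>0$, and $\mathbb E[ww^{\mathsf T}/(\gamma^{-1}+\|p\|^2)]$ is positive definite. The matrix $\Sigma$ is diagonal, with $\Sigma_{tt}\le\gamma^{-1}+\|p^t\|^2$. By the strong law, all eigenvalues of $A$ on $\mathbf 1^\perp$ diverge. Lemma 1(a) completes the proof. ∎

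### B. Decoy Mechanism

Fix $c,\sigma>0$. Before training, each device $j$ privately draws a decoy $\zeta_{jn}\sim\mathcal N(0,\sigma^2I_d)$ for every $n\ne j$. The decoys are independent and are reused in all rounds. Omitting the index $t$, a round proceeds as follows.

- **Step 1: Clipping.** Compute the clipped weights, their imbalance, and the spare amplitudes:
$$
u_n=\min\{p_n,c\},\qquad b=\Pi u,\qquad s_n=\sqrt{p_n^2-u_n^2},\qquad s_{-n}=\sum_{j\ne n}s_j .
$$
- **Step 2: Power check.** The round is *active* if $\sigma\|b\|<\min_ns_{-n}$. Otherwise all devices are silent, and all coefficients below are zero.
- **Step 3: Transmission.** In an active round, device $j$ uses
$$
w_j=u_j,\qquad z_j=\sum_{n\ne j}\phi_{jn}\zeta_{jn},\qquad \phi_{jn}=\frac{s_j}{s_{-n}}\,b_n .
$$

Step 2 ensures $\sigma^2\sum_{n\ne j}\phi_{jn}^2\le s_j^2$, so (2) holds. Since $\sum_{j\ne n}\phi_{jn}=b_n$ in an active round, the received signal in every round is

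$$
y^t=M_tm^*+\sum_n\sum_{j\ne n}\phi_{jn}^t\,(\theta_n+\zeta_{jn})+r^t. \tag{4}
$$

Thus, apart from $m^*$, the data appear only in the fixed combinations $\theta_n+\zeta_{jn}$.

### C. Privacy and Convergence Analysis

**Lemma 2.** *Let $\ell>0$ and $\sigma=N/\sqrt\ell$. For every $T$, the view of the BS can be simulated from $m^*$ and one copy of each $\theta_n$ in independent Gaussian noise of variance at least $N/\ell$. In particular, the scheme has budget $\ell$.*

*Proof:* Let $\bar\zeta_n$ be the average of $\zeta_{jn}$ over $j\ne n$. Its variance per coordinate is $\sigma^2/(N-1)\ge N/\ell$. The differences $\zeta_{jn}-\bar\zeta_n$ are independent of these averages and of the data. By (4), the view can therefore be generated from $m^*$ and $(\theta_n+\bar\zeta_n)_n$. Gaussian conditioning gives $\mathcal L_T\le(N-1)/(1+N/\ell)\le\ell$. ∎

**Theorem 1.** *Decoy jamming has gain $\mathbb EM^2/N$. For every $T$, the plain average $\hat m=\sum_ty^t/(T\,\mathbb EM)$ satisfies*

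$$
\frac1d\mathbb E\|\hat m-m^*\|^2\le\frac{1+\gamma N}{\gamma T(\mathbb EM)^2}. \tag{5}
$$

*Under (3), fix $0<\beta<\beta^*$ and take $c^2=\beta g/N$ and $\sigma=N/\sqrt\ell$. Then $\mathcal G\ge(\mathbb EM)^2/N=(\beta-o(1))g$.*

*Proof:* See Appendix B. ∎

**Remark 1.** In high dimension, $\gamma N$ is small, so plain averaging nearly attains the gain at every horizon. For the simulation parameters of [1], namely $P=5$, $\sigma_B=1$, $d=21840$ and $N\le100$, we have $\gamma N<0.023$.

## IV. Limits of Scheduling and Jamming

### A. Reduction to a One-Round Problem

A *configuration* consists of a subspace $V\ni\mathbf 1$ of $\mathbb R^N$ and positive semidefinite $N\times N$ matrices $S_1,\dots,S_N$ that vanish on $V$. The subspace describes the directions conceded to the BS, and $S_j$ describes the directions masked by device $j$. Put $S=\sum_jS_j$ and

$$
\mathcal C(p)=\Big\{w:\ |w|\le p,\ \ w\in V+\sum_jp_jS_j^{1/2}\mathbb B\Big\},\qquad
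H(p)=\max_{w\in\mathcal C(p)}\frac{\langle\mathbf 1,w\rangle^2}{N}.
$$

The set $\mathcal C(p)$ is compact, convex and symmetric. For $\eta>0$, let $\mathcal F_\eta$ be the family of configurations with

$$
\dim V\le1+\frac{(1+\eta)\ell}{\eta},\qquad \operatorname{tr}S\le(1+\eta)\ell,\qquad S\preceq\eta I. \tag{6}
$$

**Lemma 3.** *For every $\eta>0$, we have $\mathcal G^*(N,\ell)\le\sup_{\mathcal F_\eta}\mathbb EH$. The same bound holds for $\mathcal G_0^*(N,\ell)$ with the supremum restricted to $S=0$.*

*Proof:* See Appendix C. ∎

### B. Linear Law for Uncorrelated Jamming

**Theorem 2.** *For $0\le\ell\le N-1$,*

$$
\mathcal G_0^*(N,\ell)\le1+\lfloor\ell\rfloor .
$$

*If $\ell$ is an integer and $\ell+1$ divides $N$, then $\mathcal G_0^*(N,\ell)\ge1+\pi\ell/4$.*

*Proof:* See Appendix D. ∎

In particular, a budget below one device's data permits no improvement over alignment, whichever uploaders and jammers are selected.

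### C. Square-Root Law for General Jamming

Two estimates are needed. The first bounds the energy of all admissible weight vectors at once. The second shows that deep fades force more misalignment than the jammers can mask.

**Lemma 4.** *There is an absolute constant $C$ such that, for every configuration, $U=\max_{w\in\mathcal C(p)}\|w\|^2$ satisfies*

$$
\sqrt{\mathbb EU^2}\le C\big(\dim V+\sqrt{N\operatorname{tr}S}\big).
$$

*Proof:* See Appendix E. ∎

Under (3), set $k=\sqrt{g(1+\ell)}$ and $\eta=\ell/k$. Since $\ell/g=\sqrt{\ell/N}\to0$, we have $k\to\infty$, $k=o(g)$ and $\eta\to0$. Every configuration in $\mathcal F_\eta$ then has $\dim V\le1+(1+\eta)k=o(g)$.

**Lemma 5.** *Under (3) and with this choice of $\eta$, for every fixed $\beta>\beta^*$,*

$$
\sup_{\mathcal F_\eta}\Pr(H\ge\beta g)\to0 .
$$

*Proof:* See Appendix F. ∎

**Theorem 3.** *For the schemes of Definition 1, along every sequence satisfying (3),*

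$$
\boxed{\ \mathcal G^*(N,\ell)=(1+o(1))\sqrt{\frac{3\pi}{2}N\ell}\ }
$$

*Moreover, $\mathcal G^*(N,\ell)=\Theta(1+\sqrt{N\ell})$ for all $N\ge2$ and $0\le\ell\le N-1$, with absolute constants.*

*Proof:* Lemma 2 and Theorem 1 give the asymptotic lower bound on letting $\beta\uparrow\beta^*$. For the upper bound, fix $\beta>\beta^*$. Since $H\le U$, Lemmas 4 and 5 give

$$
\mathbb EH\le\beta g+\sqrt{\mathbb EU^2\,\Pr(H\ge\beta g)}=(\beta+o(1))g
$$

uniformly over $\mathcal F_\eta$. Apply Lemma 3 and let $\beta\downarrow\beta^*$.

For the uniform upper bound, use Lemmas 3 and 4 with $\eta=1$, and note that $\ell\le\sqrt{N\ell}$.

For the uniform lower bound, Theorem 1 with $\beta=2$ holds along every sequence satisfying (3). Hence there is an absolute $g_0\ge1$ such that $\mathcal G^*\ge g$ whenever $g_0\le g\le N/g_0$. If $g\ge g_0^2$, the smaller budget $\ell/g_0^2$ lies in this range and gives gain at least $g/g_0$. If $g<g_0^2$, aligned aggregation suffices. ∎

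Monotonicity in $\ell$ gives the following inverse form.

**Corollary 1.** *For a target gain with $\mathcal G\to\infty$ and $\mathcal G=o(N)$, the least required budget is $(1+o(1))\,2\mathcal G^2/(3\pi N)$. With uncorrelated jamming, it is at least $\mathcal G-1$.*

Thus every gain $o(\sqrt N)$ is attainable with vanishing total leakage, and no gain of order $\sqrt N$ is.

## V. Comparison and Scope

**Table I. Long-term leakage and gain**

| Scheme | Leakage | Gain |
|---|---|---|
| Aligned aggregation | $0$ | $1$ |
| CWPP, all devices uploading | $N-1$ | $1+\frac\pi4(N-1)$ |
| Alignment within $\ell+1$ equal batches | $\le\ell$ | $1+\frac\pi4\ell$ |
| Any scheme with uncorrelated jamming | $\le\ell$ | $\le1+\lfloor\ell\rfloor$ |
| Decoy jamming, optimal under (3) | $\le\ell$ | $(1+o(1))\sqrt{3\pi N\ell/2}$ |

Adding per-round privacy or eavesdropper constraints, as in [1], can only reduce the gain, so the converses remain valid. The guarantee of the construction concerns the BS only. The construction requires the current channel amplitudes to be broadcast, and each device stores $N-1$ decoys.

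The absence of shared secrets is essential to Theorem 3. Suppose that the devices share decoys $\zeta_{jn}=\zeta_n$ unknown to the BS, and take $c=1$ and $\sigma=\sqrt N/4$. Since $\|b\|\le\sqrt N$ and $\mathbb Es_n=\sqrt\pi/(2e)>1/4$, rounds are active with probability tending to one. Identity (4) then gives gain $\Theta(N)$ with leakage at most $(N-1)/(1+\sigma^2)<16$.

Our converses do not cover nonlinear encoding, matrix precoding, secret weights, feedback, or power pooled across rounds.

## VI. Conclusion

For quadratic learning with Gaussian data over Rayleigh fading, we have determined the long-term privacy cost of leaving gradients unaligned in analog schemes without shared secrets. Uncorrelated jamming permits a gain of at most $1+\ell$. Reused private decoys raise the gain to $(1+o(1))\sqrt{3\pi N\ell/2}$ for $1/N\ll\ell\ll N$, and this constant is optimal. The exact constants for uncorrelated jamming, and for $\ell$ proportional to $N$, remain open.

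## Appendix A: Proof of Lemma 1

(a) Let $\Theta$ be the $N\times d$ data matrix. Subtracting $M_tm^*$ from each $y^t$ leaves $W\Pi\Theta$ plus independent zero-mean noise. The covariance of a noise column, averaged over the $d$ columns, is $\Sigma$. Apply the estimator $(I+A)^{-1}\Pi W^{\mathsf T}\Sigma^{-1}$ to each column. Its average squared error for a column of $\Pi\Theta$ is

$$
\operatorname{tr}\big(\Pi(I+A)^{-1}\big)=N-1-\operatorname{tr}\big(A(I+A)^{-1}\big).
$$

The conditional mean does at least as well.

(b) Reveal all jamming signals to the BS. Each column of $\Theta$ then has posterior covariance $B^{-1}$, where $B=I+\gamma W^{\mathsf T}W$. By the Cauchy–Schwarz inequality,

$$
\frac{\mathbf 1^{\mathsf T}B^{-1}\mathbf 1}{N^2}\ge\frac1{\mathbf 1^{\mathsf T}B\mathbf 1}=\frac1{N+\gamma\sum_tM_t^2}.
$$

Take expectations and apply Jensen's inequality.

(c) Part (b) gives $\mathcal G\le\mathbb EM^2/N$, so we may assume $\mathbb EM^2>0$. After eliminating linearly dependent components of $\phi$, the second-moment matrix of $(M,\phi)$ is

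$$
\Gamma=\operatorname{diag}\big(\mathbb EM^2,\ \mathbb E\phi\phi^{\mathsf T}\big)\succ0 .
$$

Fix $0<\varepsilon<1$. A fourth-moment bound shows that its empirical version satisfies $\hat\Gamma\succeq(1-\varepsilon)\Gamma$ except with probability $O(T^{-2})$. On this event, estimate $m^*$ by least squares, treating the $\nu_i$ as unknowns. The error per coordinate is

$$
\frac{(\hat\Gamma^{-1})_{11}}{\gamma T}\le\frac1{(1-\varepsilon)\gamma T\,\mathbb EM^2}.
$$

Otherwise output zero, which contributes $O(T^{-2})$. Let $T\to\infty$ and then $\varepsilon\to0$.

## Appendix B: Proof of Theorem 1

Let $f$ be a bounded symmetric function of $p$. By exchangeability, $\mathbb E[f\phi_{jn}]$ has the same value for all ordered pairs $j\ne n$. The sum of all the $\phi_{jn}$ is zero, so this value is zero. Taking $f=M$ and applying Lemma 1(c) to (4) gives the gain.

Taking $f=1$ gives $\mathbb E\phi_{jn}=0$, and symmetry gives $\mathbb Ew_n=\mathbb EM/N$. Hence $\sum_ty^t-T(\mathbb EM)m^*$ consists of receiver noise and a linear combination of the independent vectors $\theta_n$ and $\zeta_{jn}$. Each coefficient is a sum of $T$ centered i.i.d. variables. By (2), the mean square per coordinate is

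$$
T\Big(\sum_n\operatorname{Var}w_n+\sigma^2\sum_n\sum_{j\ne n}\mathbb E\phi_{jn}^2+\gamma^{-1}\Big)\le T(N+\gamma^{-1}).
$$

This proves (5).

Now assume (3). For any fixed $\beta>0$, put $q=c^2=\beta g/N$, so that $q\to0$ and $Nq\to\infty$. Then

$$
v:=\mathbb E(c-p_n)_+^2=\int_0^c(c-x)^2\,2xe^{-x^2}dx=(1+o(1))\frac{q^2}{6}. \tag{7}
$$

The variance of $\sum_n(c-p_n)_+^2$ is at most $Nqv=o(N^2v^2)$. Therefore

$$
\sum_n(c-p_n)_+^2=(1+o_P(1))Nv=(1+o_P(1))\frac{\beta^2\ell}{6}. \tag{8}
$$

The same estimate holds if a deterministic set of $o(N)$ indices is omitted.

Since $\|b\|\le\|c\mathbf 1-u\|$, equation (8) gives $\sigma\|b\|\le(\beta/\sqrt6+o_P(1))N$. Also, $\mathbb Es_n=e^{-q}\sqrt\pi/2$, $\mathbb Es_n^2\le1$ and $\max_ns_n\le\|p\|=O_P(\sqrt N)$. Hence

$$
\min_ns_{-n}=(\sqrt\pi/2+o_P(1))N .
$$

The condition $\beta<\beta^*$ is exactly $\beta/\sqrt6<\sqrt\pi/2$, so a round is active with probability tending to one. Finally, $\sum_nu_n\le Nc$ and $\mathbb Eu_n\ge c(1-q)$. Thus $\mathbb EM=(1-o(1))Nc$, as required.

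## Appendix C: Proof of Lemma 3

Throughout this proof, $N$, $\ell$, $\gamma$ and $\eta$ are fixed.

*1) Extracting a configuration.* Condition on $\Omega$. Let $V$ be spanned by $\mathbf 1$ and the eigenvectors of $A$ with eigenvalues above $\eta$, and let $Q=I-\Pi_V$. Lemma 1(a) gives the dimension bound in (6), together with

$$
QAQ\preceq\eta I,\qquad\operatorname{tr}(QAQ)\le(1+\eta)\ell .
$$

Write $\Sigma=\Delta+\sum_jB_j^2$ as follows. In general, take $\Delta=\gamma^{-1}I$ and $B_j=C_j^{1/2}$. For uncorrelated jamming, take $\Delta=\Sigma$ and $B_j=0$. In both cases, $\Delta$ is diagonal with $\Delta_{tt}\le\gamma^{-1}+\|p^t\|^2$, and column $t$ of $B_j$ has norm at most $p_j^t$.

Put $X=\Sigma^{-1}WQ$ and $S_j=X^{\mathsf T}B_j^2X$. Each $S_j$ vanishes on $V$, and

$$
X^{\mathsf T}\Delta X+S=X^{\mathsf T}\Sigma X=QAQ. \tag{9}
$$

Hence this configuration belongs to $\mathcal F_\eta$. It has $S=0$ in the uncorrelated case.

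Let $x^t$ be row $t$ of $X$. The matrix $(B_jX)^{\mathsf T}$ maps the unit ball of $\mathbb R^T$ onto $S_j^{1/2}\mathbb B$. Row $t$ of the identity $WQ=\Delta X+\sum_jB_j(B_jX)$ therefore gives

$$
\operatorname{dist}\Big(w^t,\ V+\sum_jp_j^tS_j^{1/2}\mathbb B\Big)\le\delta_t:=\Delta_{tt}\|x^t\|.
$$

By (9), $\sum_t\Delta_{tt}\|x^t\|^2\le(1+\eta)\ell$. The Cauchy–Schwarz inequality yields

$$
\mathbb E\sum_t\delta_t\le\sqrt{(1+\eta)\ell\,T(\gamma^{-1}+N)}. \tag{10}
$$

*2) Stability.* Consider any configuration. Suppose that $|w|\le p$ and that $w$ is within distance $\delta$ of a point $w'\in V+\sum_jp_jS_j^{1/2}\mathbb B$. With $p_{\min}=\min_np_n$, we have $w'/(1+\delta/p_{\min})\in\mathcal C(p)$. Since $\sqrt H\le\|p\|$,

$$
\frac{|\langle\mathbf 1,w\rangle|}{\sqrt N}\le\delta+\Big(1+\frac{\delta}{p_{\min}}\Big)\sqrt H\le\sqrt H+\frac{2\delta\|p\|}{p_{\min}} .
$$

The left side is also at most $\|p\|$. Consequently,

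$$
\frac{\langle\mathbf 1,w\rangle^2}{N}-H\le\|p\|^2\min\Big\{1,\frac{4\delta}{p_{\min}}\Big\}\le2\|p\|^2\sqrt{\frac{\delta}{p_{\min}}}. \tag{11}
$$

*3) Removing the dependence on $\Omega$.* The tuples $(\Pi_V,S_1^{1/2},\dots,S_N^{1/2})$ form a bounded set. Choose a finite $\varepsilon$-net in operator norm inside $\mathcal F_\eta$, or inside its subfamily with $S=0$. Replacing the extracted configuration by a nearest net point increases the distance bound $\delta_t$ by at most $\varepsilon(1+\sqrt N)\|p^t\|$.

Since $1/p_{\min}$ has a finite moment of order $3/2$, we have $\mathbb E[\|p\|^4/p_{\min}]<\infty$. Equations (10) and (11) and the Cauchy–Schwarz inequality now give

$$
\frac1{NT}\sum_t\mathbb EM_t^2\le\mathbb E\max_{\text{net}}\frac1T\sum_tH(p^t)+O\Big(\sqrt{\varepsilon+T^{-1/2}}\Big),
$$

where the implied constant does not depend on $T$ or $\varepsilon$. By the law of large numbers in $L^1$, the first term on the right tends to $\max_{\text{net}}\mathbb EH$. Let $T\to\infty$, then $\varepsilon\to0$, and apply Lemma 1(b).

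## Appendix D: Proof of Theorem 2

*1) Upper bound.* Take $\eta$ so large that (6) forces $\dim V\le1+\lfloor\ell\rfloor$. By Lemma 3, it suffices to prove $\mathbb EH\le D$ when $S=0$ and $\dim V=D$. The argument is in the spirit of [14].

Choose a unit vector $f\in V$ outside the span of any $D-1$ columns of $\Pi_V$. For every $p>0$, the linear program

$$
\max\{\langle f,w\rangle:\ w\in V,\ |w|\le p\}
$$

has a unique solution $w$, because $f$ is not orthogonal to any edge of the feasible polytope. Any $D+1$ coordinates satisfy a nontrivial linear relation on $V$. Since $p$ has a density, at most $D$ of the constraints $|w_n|\le p_n$ are tight, almost surely.

Fix all amplitudes except $p_n$. Subject to the other constraints, the best objective value for a prescribed $w_n$ is a concave function of $w_n$ on an interval containing zero. Maximizing it subject to $|w_n|\le p_n$ shows that $|w_n|=\min\{p_n,\tau\}$, where $\tau\in[0,\infty]$ does not depend on $p_n$. Conditionally on the other amplitudes,

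$$
\mathbb Ew_n^2=\int_0^\tau2xe^{-x^2}dx=\Pr(\text{constraint }n\text{ is tight}).
$$

Summing over $n$ gives $\mathbb E\langle f,w\rangle^2\le\mathbb E\|w\|^2\le D$. Let $f\to\mathbf 1/\sqrt N$ and use dominated convergence.

*2) Lower bound.* Following the batching idea of [8], form $D=\ell+1$ fixed groups of size $N/D$. Each device uses the smallest amplitude in its group as its weight, and nobody jams. The view depends on the data only through the $D$ group sums, so $\mathcal L_T\le D-1$.

The group minima are independent Rayleigh variables with second moment $D/N$. Lemma 1(c), with $\phi=\Pi w$, gives $\mathcal G=1+\frac\pi4(D-1)$.

## Appendix E: Proof of Lemma 4

We use Šidák's inequality [15]: for centered jointly Gaussian variables $X_n$ and numbers $x_n>0$,

$$
\Pr(|X_n|\le x_n\text{ for all }n)\ge\prod_n\Pr(|X_n|\le x_n).
$$

Let $F$ be a fixed matrix with $N$ rows, and let $\chi$ be a standard Gaussian vector independent of $p$. Define three functions of $p$:

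$$
Y=\sup_{a:\,|Fa|\le p}\Big(\tfrac14\|Fa\|^2-\tfrac12\|a\|^2\Big),\qquad
Z=\mathbb E_\chi\Big[e^{\|F\chi\|^2/4}\,1_{\{|F\chi|\le2p\}}\Big],\qquad
R=\Pr\nolimits_\chi(|F\chi|\le p).
$$

For fixed $x$, we have $\Pr_p(|x|\le2p)=e^{-\|x\|^2/4}$. Hence $\mathbb EZ=1$.

If $|Fa|\le p$, translate $\chi$ by $a$ and restrict the integral to $|F\chi|\le p$. This gives

$$
Z\ge e^{\|Fa\|^2/4-\|a\|^2/2}\,\mathbb E_\chi\Big[e^{\langle F^{\mathsf T}Fa/2-a,\,\chi\rangle}1_{\{|F\chi|\le p\}}\Big]\ge e^{\|Fa\|^2/4-\|a\|^2/2}R,
$$

where the last step uses the symmetry $\chi\mapsto-\chi$. Thus $e^Y\le Z/R$.

Let $\psi(x)=\Pr(|\mathcal N(0,1)|\le x)$, and let $\rho_n$ be the norm of row $n$ of $F$. Šidák's inequality gives $R\ge\prod_n\psi(p_n/\rho_n)$, where zero rows contribute a factor $1$. Moreover,

$$
\mathbb E\frac1{\psi(p_n/\rho_n)}\le1+c_0\rho_n^2,\qquad c_0=\int_0^\infty\Big(\frac1{\psi(x)}-1\Big)2x\,dx<\infty .
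$$

By independence and the Cauchy–Schwarz inequality,

$$
\mathbb Ee^{Y/2}\le\sqrt{\mathbb EZ\cdot\mathbb ER^{-1}}\le e^{c_0\|F\|_{\mathrm F}^2/2}.
$$

Since $Y\ge0$, integrating the resulting exponential tail gives

$$
\sqrt{\mathbb EY^2}\le c_0\|F\|_{\mathrm F}^2+\sqrt8. \tag{12}
$$

Now take $F=[\,2\Pi_V,\ \sqrt\kappa S_1^{1/2},\dots,\sqrt\kappa S_N^{1/2}\,]$ with $\kappa>0$. Then $\|F\|_{\mathrm F}^2=4\dim V+\kappa\operatorname{tr}S$.

Every $w\in\mathcal C(p)$ has the form $\Pi_Vw+\sum_jp_jS_j^{1/2}a_j$ with $\|a_j\|\le1$. Hence $w=Fa$ for a vector with $\|a\|^2\le\|w\|^2/4+\|p\|^2/\kappa$. It follows that

$$
U\le8Y+4\|p\|^2/\kappa .
$$

Use (12) and $\sqrt{\mathbb E\|p\|^4}\le2N$, and choose $\kappa=\sqrt{N/\operatorname{tr}S}$. If $S=0$, let $\kappa\to\infty$ instead.

## Appendix F: Proof of Lemma 5

Fix any sequence of configurations in $\mathcal F_\eta$. Put $q=c^2=\beta g/N$, and let $v$ be as in (7). We may assume $\eta,q\le1$. With $\mu=\mathbb E(c-p_n)_+$, the Cauchy–Schwarz inequality gives $\mu^2\le qv$.

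*1) The test vector.* Define

$$
J=\{n:\ S_{nn}>\ell q/\sqrt k\}.
$$

By (6), $|J|\le2\sqrt k/q=o(N)$. Set $\xi_n=(c-p_n)_+$ for $n\notin J$ and $\xi_n=0$ for $n\in J$. Then

$$
\xi=\mu\mathbf 1-\mu\mathbf 1_J+\tilde\xi,\qquad\|\mu\mathbf 1_J\|^2\le2v\sqrt k. \tag{13}
$$

The entries of $\tilde\xi$ are independent and centered, vanish on $J$, are bounded by $c$, and have variance at most $v$.

Suppose that $H\ge\beta g=Nc^2$. Since $\mathcal C(p)$ is convex and symmetric, it contains a vector $w$ whose average entry is exactly $c$. Let $\Pi_0$ be the projector onto $V\cap\mathbf 1^\perp$. Then

$$
w-c\mathbf 1=\Pi_0w+\sum_jp_jS_j^{1/2}a_j,\qquad\|a_j\|\le1 .
$$

Since $w_n\le p_n$, we have $\xi_n(c-w_n)\ge\xi_n^2$ for every $n$. The event $H\ge\beta g$ therefore implies

$$
\|\xi\|^2\le\|\Pi_0\xi\|\sqrt U+\sum_jp_j\|S_j^{1/2}\xi\|. \tag{14}
$$

We estimate the three terms without conditioning on this event.

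*2) The left side.* By (7), (8) and $|J|=o(N)$,

$$
\|\xi\|^2=(1+o_P(1))Nv=\Big(\frac\beta{\sqrt6}+o_P(1)\Big)g\sqrt v. \tag{15}
$$

*3) The subspace term.* Since $\Pi_0\mathbf 1=0$, equation (13) gives

$$
\mathbb E\|\Pi_0\xi\|^2\le v\dim V+2v\sqrt k=o(vg).
$$

Lemma 4 gives $U=O_P(g)$. Thus

$$
\|\Pi_0\xi\|\sqrt U=o_P(g\sqrt v). \tag{16}
$$

*4) The jamming term.* The quadratic form $\tilde\xi^{\mathsf T}S\tilde\xi$ has mean at most $(1+\eta)v\ell$. Using $\mathbb E\tilde\xi_n^4\le qv$ and $\operatorname{tr}S^2\le\eta\operatorname{tr}S$, its variance is at most

$$
qv\sum_{n\notin J}S_{nn}^2+2v^2\operatorname{tr}S^2\le\frac{2q^2v\ell^2}{\sqrt k}+\frac{4v^2\ell^2}{k}=o(v^2\ell^2).
$$

Also, $S\mathbf 1=0$ and $\|S^{1/2}\mu\mathbf 1_J\|^2\le2\eta v\sqrt k=o(v\ell)$. Hence

$$
\|S^{1/2}\xi\|\le(1+o_P(1))\sqrt{v\ell}. \tag{17}
$$

Now condition on $(\min\{p_n,c\})_n$, which determines $\xi$. The amplitudes remain independent. Each is either a known number below $c$ or is distributed as $\sqrt{q+E}$, where $E$ is a unit exponential variable. Its conditional mean is therefore at most $c+\sqrt\pi/2$, and its conditional variance is at most $2$.

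Since $\sum_j\|S_j^{1/2}\xi\|^2=\|S^{1/2}\xi\|^2$, the last sum in (14) has conditional mean at most $(c+\sqrt\pi/2)\sqrt N\,\|S^{1/2}\xi\|$. Its conditional variance is at most $2\|S^{1/2}\xi\|^2$. Chebyshev's inequality and (17) give

$$
\sum_jp_j\|S_j^{1/2}\xi\|\le\Big(\frac{\sqrt\pi}2+o_P(1)\Big)g\sqrt v. \tag{18}
$$

Finally, $\beta>\beta^*$ means $\beta/\sqrt6>\sqrt\pi/2$. By (15), (16) and (18), the probability of (14) tends to zero. The sequence of configurations was arbitrary, so the convergence is uniform over $\mathcal F_\eta$.

## References

[1] N. Yan, K. Wang, K. Zhi, C. Pan, K. K. Chai, and H. V. Poor, "Toward secure and private over-the-air federated learning," arXiv:2210.07669, 2022.

[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *Proc. IEEE ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

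[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[5] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[6] M. Frey, I. Bjelaković, and S. Stańczak, "Towards secure over-the-air computation," arXiv:2001.03174, 2020.

[7] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," in *Proc. ICML*, 2021.

[8] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," in *Proc. AAAI*, 2023.

[9] "Record grouping and reconstruction from repeated private aggregates," arXiv:2612.15990, 2026.

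[10] L. Maßny and A. Wachter-Zeh, "Secure over-the-air computation using zero-forced artificial noise," arXiv:2212.04288, 2022.

[11] D. Nordlund, L. Maßny, A. Wachter-Zeh, E. G. Larsson, and Z. Chen, "Secure over-the-air computation against multiple eavesdroppers using correlated artificial noise," arXiv:2512.01778, 2025.

[12] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014.

[13] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, "Practical and private (deep) learning without sampling or shuffling," in *Proc. ICML*, 2021.

[14] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On linear programs with random costs," *Math. Program.*, vol. 35, 1986.

[15] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
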